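\documentclass[a4paper]{article}

\usepackage{amsmath, amsthm, amssymb, booktabs, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Superlinear stability and optimal error for far-field phase retrieval with reference sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of the far-field pattern of an acoustic source from phaseless data with relative noise $\epsilon$. Zhang, Guo, Sun and Wang used three data sets and reference point sources to obtain a relative error bound of about $36\epsilon$. We show that, with each reference chosen from the earlier data, three data sets give an error of about $4.62\epsilon^2$. More generally, every data set after the first multiplies the error bound by a factor arbitrarily close to $2\epsilon$. As $\epsilon\to0$, no choice of references improves this factor, and $\epsilon=1/2$ is the exact noise threshold for convergence uniform in the a priori bound on the source. This bound enters only the number of reference points and directions, through its logarithm. We also find the optimal order without any a priori bound, and the optimal first-order constant $2/\sin(\pi/8)$ for the original data. The estimates are then applied to the Fourier method for the multi-frequency inverse source problem.
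\end{abstract}

\section{Introduction}

Identifying a source from the waves it radiates is a basic task in acoustic and medical imaging. Many detectors record only the modulus of the field, and such data do not determine the source. A standard remedy is to let the unknown wave interfere with a known one, as in holography \cite{LU62}.

For the Helmholtz equation, Zhang, Guo, Li and Liu \cite{ZGLL18} recovered near fields with the help of reference point sources. Ji, Liu and Zhang \cite{JLZ18} used one reference point with three strengths and obtained a Lipschitz estimate. The technique has since been adapted to biharmonic waves \cite{CGZ24a}, layered media \cite{CGZ24b} and random sources \cite{CLSWZ25}. Novikov and Sivkin \cite{NS21} and Hohage, Novikov and Sivkin \cite{HNS24} showed that one phaseless Fourier transform suffices when a known background lies far enough from the unknown object. The work closest to ours is that of Zhang, Guo, Sun and Wang \cite{ZGSW20}. At each wavenumber they measure three far-field moduli with relative noise $\epsilon$, two of them with a point source that moves with the observation direction. Their main result \cite[Theorem 3.2]{ZGSW20} is
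\begin{equation}\label{eq:old}
\|u_\infty^\epsilon-u_\infty\|_\infty\le C_\epsilon\|u_\infty\|_\infty,\qquad
C_\epsilon=2\epsilon\frac{(\epsilon+3)(\epsilon+2)^2+6}{1-\epsilon}>36\epsilon .
\end{equation}
To our knowledge, all existing estimates for this technique are at best linear in $\epsilon$.

We keep the noise model of \cite{ZGSW20} and ask for the best possible references. Let $\mathcal E_n(\epsilon)$ be the optimal worst-case relative error from $n+1$ data sets, defined in Problem \ref{pro:main}. Theorems \ref{thm:main} and \ref{thm:lower} give
\begin{equation}\label{eq:summary}
\Big(\frac{2\epsilon}{1+5\epsilon}\Big)^n\le \mathcal E_n(\epsilon)\le\frac{2}{\sqrt3}\,\frac{1+\epsilon}{1-\epsilon}\,(2\epsilon)^n\qquad (0<\epsilon<1/2),
\end{equation}
and $\mathcal E_n(\epsilon)=1$ for $1/2\le\epsilon<1$. With three data sets and $1\%$ noise, $C_\epsilon\approx0.367$, whereas $3.6\cdot10^{-4}<\mathcal E_2<4.8\cdot10^{-4}$. The references can be radiated by point sources at fixed positions. The lower bound also shows that an error of order $\epsilon$ is unavoidable when the references depend on the first data set only.

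The upper bound uses a known bound on $\|S\|_{L^1}/\|u_\infty\|_\infty$, where $S$ is the source, although the error does not depend on it. Without such a bound, the optimal order for stationary references is $\epsilon^{\lfloor n/2\rfloor}$ (Theorems \ref{thm:free} and \ref{thm:freelower}). For exactly the data of \cite{ZGSW20}, the best possible replacement for $C_\epsilon$ is $2\epsilon/\sin(\pi/8)+O(\epsilon^2)\approx5.23\epsilon$ (Theorem \ref{thm:same}).

Several ideas are borrowed. Cancelling a first estimate to gain dynamic range is used in optical experiments \cite{HCZGK16,TTI21}, and adaptive thresholds give exponential accuracy in one-bit sensing \cite{BFNPW17}. An oscillating reference is the principle of off-axis holography \cite{LU62}. Moran and Nesterova \cite{MN25} use feasible sets, Jung's theorem and adversarial answers to locate a point from noisy distances, and note geometric convergence under multiplicative noise. What is new here is a single band-limited reference that contracts a whole feasible set of far fields by almost $2\epsilon$, at every wavenumber, together with the matching lower bounds.

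Section \ref{sec:setup} describes the model and the algorithm. Stability is proved in Section \ref{sec:stability} and optimality in Section \ref{sec:optimality}. Section \ref{sec:Fourier} returns to the source.

\section{Adaptive reference sources and phase retrieval}\label{sec:setup}

Let $m\in\{2,3\}$, $D=(-a/2,a/2)^m$, $R=a\sqrt m/2$, and let $\Omega$ be the unit sphere in $\mathbb R^m$ with geodesic distance $\dist$. We write $\|\cdot\|$ for the supremum norm on $\Omega$. Fix $k>0$. If $S\in L^2$ is complex-valued with compact support in $D$, the radiating solution of the Helmholtz equation with source $S$ has the far field
\begin{equation}\label{eq:far}
u(\hat x)=u_\infty(\hat x,k)=-\gamma_m\int_D S(y)\ee^{-\ii k\hat x\cdot y}\,\mathrm dy,\qquad
\gamma_2=\frac{\ee^{\ii\pi/4}}{\sqrt{8\pi k}},\quad \gamma_3=\frac1{4\pi}.
\end{equation}
Let $\F$ be the space of these far fields. It is dense in $C(\Omega)$: a measure on $\Omega$ annihilating $\F$ has an entire Fourier transform that vanishes on an open set. For $\kappa\ge1$, let $\F_\kappa$ consist of those $u$ that have a source with $|\gamma_m|\,\|S\|_{L^1}\le\kappa\|u\|$. Each $\F_\kappa$ is invariant under scalar multiplication, and their union is $\F$.

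Adding point sources $\sum_\nu c_\nu\delta_{z_\nu}$ changes the far field to $u-g$, where
\begin{equation}\label{eq:array}
g(\hat x)=\gamma_m\sum_\nu c_\nu\ee^{-\ii k\hat x\cdot z_\nu}.
\end{equation}
We call such a finite sum a \emph{stationary reference}. If the sources may move with $\hat x$, as in \cite{ZGSW20}, then every bounded function $g$ is a reference. It is produced by two simultaneous point sources on the line $\mathbb R\hat x$, each of strength $\|g\|/(2|\gamma_m|)$, because a number of modulus at most $2$ is a sum of two unimodular numbers.

An \emph{experiment} with reference $g$ returns a data set $y:\Omega\to[0,\infty)$ obeying the noise model of \cite{ZGSW20},
\begin{equation}\label{eq:noise}
\big\|\,y-|u-g|\,\big\|\le\epsilon\|u-g\|,\qquad 0<\epsilon<1 .
\end{equation}
A function is \emph{compatible} with some experiments if it satisfies \eqref{eq:noise}, in place of $u$, for each of them. A \emph{procedure} has rounds $0,\dots,n$. In each round it performs one or more experiments, with bounded references determined by the data of earlier rounds. It then outputs a function $u^\epsilon$ determined by all the data.

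\begin{problem}[Optimal phase retrieval]\label{pro:main}
For $n\ge1$, determine
\[
\mathcal E_n(\epsilon)=\sup_{\kappa\ge1}\ \inf\ \sup\ \frac{\|u^\epsilon-u\|}{\|u\|}.
\]
The infimum is over procedures with one experiment in each of the rounds $0,\dots,n$. The inner supremum is over nonzero $u\in\F_\kappa$ and all data allowed by \eqref{eq:noise}.
\end{problem}

Let $\Pi_L$ denote the restrictions to $\Omega$ of complex polynomials of degree at most $L$. Bernstein's inequality on great circles gives
\begin{equation}\label{eq:Bernstein}
|P(\hat x)-P(\hat x')|\le L\|P\|\dist(\hat x,\hat x'),\qquad P\in\Pi_L .
\end{equation}
The next two lemmas let us treat both far fields and references as polynomials. Unless indicated otherwise, $C$ denotes constants depending only on $m$.

\begin{lemma}\label{lem:poly}
Suppose that $\|u\|\le M$ and $|\gamma_m|\,\|S\|_{L^1}\le\kappa M$. For every integer $L\ge\ee^2kR$ there is $P_*\in\Pi_L$ with $\|P_*\|\le M$ and $\|u-P_*\|\le2\kappa\ee^{-L}M$.
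\end{lemma}

\begin{proof}
Replace the exponential in \eqref{eq:far} by its Taylor polynomial of degree $L-1$. The remainder is at most $(kR)^L/L!\le\ee^{-L}$. This gives $P\in\Pi_L$ with $\|u-P\|\le\kappa\ee^{-L}M$. Take $P_*=P/(1+\kappa\ee^{-L})$.
\end{proof}

\begin{lemma}\label{lem:array}
For every integer $L\ge1$ and $P\in\Pi_L$ there is a stationary reference $g$ with points $z_\nu=\nu/k$, $\nu\in\mathbb Z^m$, $|\nu|\le CL$, such that
\[
\|P-g\|\le C\ee^{-L}\|P\|,\qquad |\gamma_m|^2\sum_\nu|c_\nu|^2\le C\|P\|^2 .
\]
\end{lemma}

\begin{proof}
Treat the even and odd parts of $P$ separately and multiply their monomials by powers of $|x|^2$. We may thus assume that $P$ is homogeneous of degree $\ell\in\{L,L+1\}$, with $\|P\|=1$. The entire function $H(x)=P(x)\ee^{\ell(1-x\cdot x)/2}$ equals $P$ on $\Omega$. On $\mathbb R^m$ it satisfies $|H(x)|\le\psi(|x|)^\ell$, where $\psi(r)=r\ee^{(1-r^2)/2}\le1$, and $\psi(r)\le1/\ee$ for $r\ge2\pi-1$. Hence
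\[
\sum_{\mu\in\mathbb Z^m}H(x+2\pi\mu)=\sum_{\nu\in\mathbb Z^m}t_\nu\ee^{-\ii\nu\cdot x},\qquad t_\nu=(2\pi)^{-m}\int_{\mathbb R^m} H(x)\ee^{\ii\nu\cdot x}\,\mathrm dx,
\]
is bounded by $C$ and differs from $P$ on $\Omega$ by at most $C\ee^{-\ell}$. By Parseval's identity, $\sum|t_\nu|^2\le C$.

By the polarization formula, the symmetric multilinear form of $P$ has norm at most $\ell^\ell/\ell!\le\ee^\ell$. Thus $|P(x+\ii x')|\le\ee^\ell(|x|+|x'|)^\ell$ for real $x,x'$. Shifting the contour by $\ii\nu/|\nu|$ gives $|t_\nu|\le C^\ell\ee^{-|\nu|}$. For a large enough constant $C'$, the terms with $|\nu|>C'L$ therefore contribute at most $\ee^{-L}$. Discard them and put $c_\nu=t_\nu/\gamma_m$.
\end{proof}

In the plane, the mechanism behind \eqref{eq:summary} can be seen in an explicit formula. Write $\hat x=(\cos t,\sin t)$, and let $V$ multiply the $l$th Fourier coefficient by $\min\{1,(2-|l|/L)_+\}$. Its kernel is $1/L$ times a product of Dirichlet sums with $L$ and $3L$ terms, so $\|Vf\|\le\sqrt3\|f\|$. Given an estimate $P_0\in\Pi_{2L}$ with $\|P_*-P_0\|\le\rho$, take $g=P_0+\rho\ee^{6\ii Lt}$. Expanding the square and comparing frequencies gives
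\begin{equation}\label{eq:formula}
P_*=V\big(P_0-\rho^{-1}\ee^{6\ii Lt}|P_*-g|^2\big).
\end{equation}
If $\|u-P_*\|\le\epsilon\rho/20$, the data differ from $|P_*-g|\le2\rho$ by at most $2.1\epsilon\rho$. Inserting them in \eqref{eq:formula} gives a new estimate in $\Pi_{2L}$ with error at most $2.1\sqrt3\,\epsilon(4+2.1\epsilon)\rho$. So each experiment gains a factor $O(\epsilon)$. To reach the optimal factor, we fit the reference to the whole set of remaining candidates.

\begin{definition}[Adapted reference]
Fix $0<\eta<1$ and a finite set $X\subset\Omega$. Let $\U\subset\Pi_L$ have diameter at most $d$. A reference $g$ is adapted to $(\U,d)$ if, for all $P,P'\in\U$,
\begin{align}
\|P-g\|&\le(1+\eta)d,\label{eq:small}\\
\|P-P'\|&\le(1+\eta)\max_X\big|\,|P'-g|-|P-g|\,\big|.\label{eq:isometry}
\end{align}
\end{definition}

The first condition keeps the noise small. The second says that taking the modulus nearly preserves distances in $\U$. Given $n,\kappa$ and $0<\delta\le1$ with $(2+\delta)\epsilon<1$, define $\eta,\theta,L$ by
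\begin{equation}\label{eq:parameters}
2(1+\eta)^4=2+\delta,\qquad\theta=2(1+\eta)^3\epsilon,\qquad
L=\Big\lceil\ee^2kR+\log\frac{8\kappa}{\eta(2\epsilon)^n}\Big\rceil .
\end{equation}
The next section provides $X$ and shows that the following steps can be carried out.

\begin{center}
\begin{tabular}{cp{.8\textwidth}}
\toprule
\multicolumn{2}{l}{{\bf Algorithm APR:}\quad Phase retrieval with adapted references}\\
\midrule
{\bf Step 1} & Measure $y_0$ with $g_0=0$ and put $M=\|y_0\|/(1-\epsilon)$. If $M=0$, return $0$. Otherwise put $d_j=2M\theta^j$ and $\U_0=\{P\in\Pi_L:\|P\|\le M\}$.\\
{\bf Step 2} & For $j=1,\dots,n$, measure $y_j$ with a stationary reference $g_j$ adapted to $(\U_{j-1},d_{j-1})$. Let $\U_j$ consist of those $P\in\U_{j-1}$ with $\big|y_j-|P-g_j|\big|\le(1+\eta)^2\epsilon d_{j-1}$ on $X$.\\
{\bf Step 3} & Let $u^\epsilon(\hat x)$ be the center of the smallest closed disc containing $\{P(\hat x):P\in\U_n\}$.\\
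\bottomrule
\end{tabular}
\end{center}

The sets $\U_j$ are finite-dimensional but need not be convex. We make no claim about the cost of computing with them.

\section{Stability of the adaptive technique}\label{sec:stability}

We begin by constructing adapted references. We use Jackson's theorem on the sphere \cite{NS64}: a function with Lipschitz constant $K$ lies within $CK/L'$ of $\Pi_{L'}$.

\begin{theorem}\label{thm:reference}
For $0<\eta<1$ there are $s>0$ and an integer $C_\eta$ with the following property. For every integer $L\ge1$ there is $X\subset\Omega$, with at most $C_\eta L^{m-1}$ points, such that each nonempty $\U\subset\Pi_L$ of diameter at most $d$, where $d>0$, admits $G\in\Pi_{C_\eta L}$ for which every $g$ with $\|g-G\|\le sd$ is adapted to $(\U,d)$.
\end{theorem}

\begin{proof}
After a translation in $\Pi_L$ and a scaling, assume that $0\in\U$ and $d=1$. Each $P\in\U$ is then bounded by $1$ and $L$-Lipschitz. Put $r=1+\eta/2$ and
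\[
B(\hat x)=\{w\in\mathbb C:|w-P(\hat x)|\le r\text{ for all }P\in\U\}.
\]
This compact convex set contains the disc of radius $\eta/2$ about every $P(\hat x)$, $P\in\U$, and in particular about $0$. Its boundary is parametrized by
\[
\Gamma(\hat x,t)=\ee^{\ii t}\inf_{P\in\U}\varrho\big(\ee^{-\ii t}P(\hat x)\big),\qquad
\varrho(w)=\Re w+\sqrt{r^2-(\Im w)^2}.
\]
Since $r>1$, the function $\varrho$ is Lipschitz on the unit disc. Hence there is $A\ge1$, depending only on $\eta$, with
\[
|\Gamma(\hat x,t)-\Gamma(\hat x',t')|\le A\big(L\dist(\hat x,\hat x')+|t-t'|\big).
\]
Put $s=\eta^2/(60A)$ and $\Lambda=2\pi L/s$. Fix $\hat e\in\Omega$ and define
\[
g_*(\hat x)=\Gamma\big(\hat x,\Lambda\dist(\hat x,\hat e)\big).
\]
This function is $2A\Lambda$-Lipschitz, so Jackson's theorem gives $G\in\Pi_{C_\eta L}$ with $\|G-g_*\|\le s$. Let $X$ be a maximal $(s/\Lambda)$-separated subset of $\Omega$. It has at most $C_\eta L^{m-1}$ points if $C_\eta$ is large enough.

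Now let $\|g-G\|\le s$. Since $g_*(\hat x)\in B(\hat x)$, we have $\|P-g\|\le r+2s\le1+\eta$ for $P\in\U$. This is \eqref{eq:small}.

To prove \eqref{eq:isometry}, let $h=P'-P\ne0$. Choose $\hat x_0$ with $h(\hat x_0)=\|h\|\xi$, $|\xi|=1$. The ray from $P(\hat x_0)$ in the direction $-\xi$ leaves $B(\hat x_0)$ at a point
\[
\Gamma(\hat x_0,t_0)=P(\hat x_0)-\tau\xi,\qquad\tau\ge\eta/2 .
\]
On a meridian from $\hat e$ through $\hat x_0$ there is $\hat x_1$ within $2\pi/\Lambda=s/L$ of $\hat x_0$ with $\Lambda\dist(\hat x_1,\hat e)\equiv t_0\pmod{2\pi}$. Choose $\hat x_2\in X$ within $s/\Lambda$ of $\hat x_1$. Then $\dist(\hat x_2,\hat x_0)\le2s/L$ and
\[
|g(\hat x_2)-\Gamma(\hat x_0,t_0)|\le2s+2As+As\le5As .
\]
Thus $b=P(\hat x_2)-g(\hat x_2)$ satisfies $|b-\tau\xi|\le7As<\tau$, and so $\big|b/|b|-\xi\big|\le28As/\eta$. Also $|h(\hat x_2)-h(\hat x_0)|\le2s\|h\|$ by \eqref{eq:Bernstein}. Convexity of the modulus now gives
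\[
|b+h(\hat x_2)|-|b|\ge\Re\frac{h(\hat x_2)\bar b}{|b|}
\ge\Big(1-2s-\frac{28As}{\eta}\Big)\|h\|\ge\Big(1-\frac\eta2\Big)\|h\|\ge\frac{\|h\|}{1+\eta}.
\]
The left side is the value of $|P'-g|-|P-g|$ at $\hat x_2$.
\end{proof}

Our main stability estimate follows.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\kappa\ge1$, $0<\delta\le1$ and $(2+\delta)\epsilon<1$. For every $u\in\F_\kappa$, Algorithm APR uses $n+1$ data sets and achieves
\begin{equation}\label{eq:main}
\|u^\epsilon-u\|\le\frac2{\sqrt3}\big((2+\delta)\epsilon\big)^nM,\qquad M\le\frac{1+\epsilon}{1-\epsilon}\|u\|.
\end{equation}
Every $u'\in\F_\kappa$ compatible with the same data satisfies
\begin{equation}\label{eq:twopoint}
\tfrac12\|u-u'\|\le\big((2+\delta)\epsilon\big)^nM .
\end{equation}
The references can be placed at the points $\nu/k$, $\nu\in\mathbb Z^m$, $|\nu|\le C_\delta L$, with $|\gamma_m|^2\sum|c_\nu|^2\le CM^2$ in each experiment. The data $y_1,\dots,y_n$ are needed in only $C_\delta L^{m-1}$ fixed directions. The estimates remain valid if these data carry a further additive error of at most $\frac\eta2(2\epsilon)^nM$.
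\end{theorem}

\begin{proof}
By \eqref{eq:noise}, $\|u\|\le M\le\frac{1+\epsilon}{1-\epsilon}\|u\|$, and we may assume $M>0$. Lemma \ref{lem:poly} and \eqref{eq:parameters} give $P_*\in\U_0$ with
\begin{equation}\label{eq:tail}
\|u-P_*\|\le\tfrac\eta4(2\epsilon)^nM .
\end{equation}
Since $2\epsilon<\theta<1$, we have $2M(2\epsilon)^{n-1}\le d_{j-1}\le2M$ for $1\le j\le n$. We prove by induction that $P_*\in\U_j$ and that $\U_j$ has diameter at most $d_j$. This is clear for $j=0$; assume it for $j-1$.

Take $G$ from Theorem \ref{thm:reference} for $(\U_{j-1},d_{j-1})$. By \eqref{eq:small}, $\|G\|\le5M$. Apply Lemma \ref{lem:array} with degree $(C_\eta+C')L$, where $C'$ is a large integer depending only on $\eta$. As $\ee^{-L}\le(2\epsilon)^n$, the resulting $g_j$ satisfies $\|g_j-G\|\le sd_{j-1}$. It is therefore adapted, and it has the stated positions and strengths.

Allowing for the additive error, \eqref{eq:noise}, \eqref{eq:small} and \eqref{eq:tail} give
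\begin{align*}
\big\|y_j-|P_*-g_j|\big\|
&\le\epsilon\|P_*-g_j\|+2\|u-P_*\|+\tfrac\eta2(2\epsilon)^nM\\
&\le(1+\eta)\epsilon d_{j-1}+\eta(2\epsilon)^nM\le(1+\eta)^2\epsilon d_{j-1}.
\end{align*}
Hence $P_*\in\U_j$. For $P,P'\in\U_j$, inequality \eqref{eq:isometry} yields
\[
\|P-P'\|\le(1+\eta)\cdot2(1+\eta)^2\epsilon d_{j-1}=d_j,
\]
which completes the induction.

By Jung's theorem \cite{Jung}, a planar set of diameter at most $d$ lies in a disc of radius $d/\sqrt3$. Therefore $\|u^\epsilon-u\|\le(2/\sqrt3+\eta/4)\theta^nM$. The induction applies to $u'$ with the same sets $\U_j$, so $\|u-u'\|\le(2+\eta/2)\theta^nM$. Both estimates follow from $(1+\eta)\theta^n\le((2+\delta)\epsilon)^n$.
\end{proof}

For example, $n=2$, $\delta=0.05$ and $\epsilon\le1\%$ give $\|u^\epsilon-u\|\le5\epsilon^2\|u\|$. If $\kappa$ is unknown, a factor $O(\epsilon)$ can still be gained from every two experiments.

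\begin{theorem}\label{thm:free}
For $l\ge1$ there is a procedure with $2l+1$ experiments and stationary references such that, for every $u\in\F$,
\[
\|u^\epsilon-u\|\le\frac{1+\epsilon}{1-\epsilon}(19\epsilon)^l\|u\| .
\]
\end{theorem}

\begin{proof}
Obtain $M$ as before, and start with $f=0$ and $\rho=M>0$. Suppose that $f$ has the form \eqref{eq:array} and $\|u-f\|\le\rho$. Use the references $f+3\rho$ and $f+3\ii\rho$, which are stationary because constants are radiated from the origin. The noise is at most $4\epsilon\rho$. Choose a continuous $\phi$ with $\|\phi-f\|\le\rho$ that matches both data sets within $4\epsilon\rho$. Such functions exist, since $u$ is one.

Fix $\hat x$ and put $h=\phi(\hat x)-u(\hat x)$. For one of the two references $g$, the vector $h$ makes an angle at most $\pi/4$ with the line through $f(\hat x)$ and $g(\hat x)$. On the disc $|w-f(\hat x)|\le\rho$, the gradient of $|w-g(\hat x)|$ makes an angle at most $\arcsin\frac13$ with $f(\hat x)-g(\hat x)$. Integrating from $u(\hat x)$ to $\phi(\hat x)$ gives
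\[
|h|\cos\big(\tfrac\pi4+\arcsin\tfrac13\big)\le8\epsilon\rho,\qquad\text{so}\qquad|h|\le18.6\epsilon\rho .
\]
By the Stone--Weierstrass theorem, some $f'$ of the form \eqref{eq:array} lies within $0.4\epsilon\rho$ of $\phi$. Replace $(f,\rho)$ by $(f',19\epsilon\rho)$. After $l$ steps, output $f$.
\end{proof}

\section{Optimality of the estimates}\label{sec:optimality}

We construct data that are compatible with two distant far fields $u_\pm$. Any output is then at distance at least $\frac12\|u_+-u_-\|$ from one of them. In each round, some directions are used to keep the noise level large, while the far field remains undetermined in others. There its possible values fill a rhombus similar to
\[
Q=\{w\in\mathbb C:|\Re w|+2|\Im w|\le1\},
\]
which shrinks and turns through a right angle in each round.

\begin{lemma}\label{lem:rhombus}
For $\lambda>0$ we have $1+\ii\lambda Q\subset(1+2\lambda)Q$. For all $h\in\ii\lambda Q$ and $w\in\mathbb C$,
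\[
\big||1+h-w|-|1-w|\big|\le\Big(\frac\lambda2+\frac{\lambda^2}4\Big)\max\{|1-w|,|1+w|\}.
\]
\end{lemma}

\begin{proof}
Write $h=h_1+\ii h_2$, so that $2|h_1|+|h_2|\le\lambda$. The inclusion follows at once. Denote the maximum by $F$, and note that $F\ge1$. For real $t$, the triangle with vertices $w$ and $\pm1+\ii t$ has area $|t-\Im w|$. This is at most half the product of the two sides meeting at $w$. Hence, for almost all $t$,
\[
\Big|\frac{\mathrm d}{\mathrm dt}|1+\ii t-w|\Big|=\frac{|t-\Im w|}{|1+\ii t-w|}\le\frac{|-1+\ii t-w|}2\le\frac{F(1+|t|)}2 .
\]
Integrating up to $h_2$ and then moving by $h_1$ bounds the left side in the lemma by $F(|h_1|+|h_2|/2+h_2^2/4)$.
\end{proof}

Fix $p\ge1$. For every nonempty open $\omega\subset\Omega$, fix once and for all continuous functions $\chi^0,\dots,\chi^p:\Omega\to[0,1]$ with disjoint supports in $\omega$, and nonempty open sets $\omega^i$ on which $\chi^i=1$.

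\begin{lemma}\label{lem:select}
Given $\omega$, numbers $b,\zeta\in\mathbb C$ and bounded $g_1,\dots,g_p$, put $F_l=\max_\pm|b\pm\zeta-g_l|\ge|\zeta|$. There are an ordering $i_0,\dots,i_p$ of $0,\dots,p$ and signs $\sigma_1,\dots,\sigma_p$ such that every $\phi$ equal to $b+\sigma_l\zeta$ on $\omega^{i_l}$ for $1\le l\le p$ satisfies
\[
F_l(\hat x)\le\|\phi-g_l\|,\qquad\hat x\in\omega^{i_0},\quad 1\le l\le p .
\]
\end{lemma}

\begin{proof}
For $l=1,\dots,p$ in turn, let $i_l$ maximize $\sup_{\omega^i}F_l$ among the unused indices, and let $\sigma_l$ be a sign that gives this supremum. Let $i_0$ be the remaining index.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,p\ge1$. If $0<\epsilon<1/2$, put $q=(2\epsilon/(1+5\epsilon))^n$. If $1/2\le\epsilon<1$, let $q$ be any number in $(0,1)$. There is $\kappa_0=\kappa_0(n,p,\epsilon,q,k,D)$ such that every procedure with at most $p$ experiments in each of the rounds $0,\dots,n$ has a run compatible with two nonzero far fields $u_\pm\in\F_{\kappa_0}$ satisfying
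\[
\tfrac12\|u_+-u_-\|\ge q\max\{\|u_+\|,\|u_-\|\}.
\]
\end{theorem}

\begin{proof}
We may assume that each round has exactly $p$ experiments. Let $\A(f,\omega,K)$ be the set of continuous $\phi$ with $\phi=f$ outside $\omega$ and $\phi-f\in K$ on $\omega$.

Case (i): $\epsilon<1/2$. Put
\[
\lambda=\frac{2\epsilon}{1+\epsilon},\qquad
\epsilon'=\frac\lambda2+\frac{\lambda^2}4=\frac{\epsilon(1+2\epsilon)}{(1+\epsilon)^2}<\epsilon,\qquad
T=\lambda\Big(\frac\lambda{1+2\lambda}\Big)^{n-1}.
\]
Since $\lambda/(1+2\lambda)=2\epsilon/(1+5\epsilon)$ and $(1+\epsilon)^2<1+5\epsilon$, we have $(1+\epsilon)q<T<1$. Fix $\mu>0$ with
\[
4\mu\le(\epsilon-\epsilon')T,\qquad T-\mu\ge(1+\epsilon)q .
\]
The references of round $0$ do not depend on any data, and both \eqref{eq:noise} and $\F_\kappa$ are scale invariant. We may therefore choose the unit of amplitude so that these references have norm at most $\mu$. Answer each of them by $y=1$.

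For $j=1,\dots,n$ we construct $\A_j=\A(f_j,\omega_j,t_jQ)$, with $f_j$ continuous on $\Omega$ and constant on $\omega_j$. Let $g_1,\dots,g_p$ be the references of round $j$. For $j=1$, apply Lemma \ref{lem:select} with $\omega=\Omega$, $b=0$, $\zeta=1$, and set
\[
f_1=\exp\Big(\ii\pi\sum_{l:\,\sigma_l=-1}\chi^{i_l}\Big).
\]
For $j\ge2$, apply it with $\omega=\omega_{j-1}$, $b=f_{j-1}|_{\omega}$, $\zeta=t_{j-1}/(1+2\lambda)$, and set
\[
f_j=f_{j-1}+\zeta\Big(\chi^{i_0}+\sum_{l=1}^p\sigma_l\chi^{i_l}\Big).
\]
In both cases put $\omega_j=\omega^{i_0}$ and $t_j=\ii\lambda\zeta$, and answer $y_l=|f_j-g_l|$. Note that $|t_n|=T$. For $j\ge2$, both $[-\zeta,\zeta]$ and $\zeta(1+\ii\lambda Q)$ lie in $t_{j-1}Q$, so $\A_j\subset\A_{j-1}$.

Let $\phi\in\A_j$. Outside $\omega_j$ we have $y_l=|\phi-g_l|$. On $\omega_j$ we have $f_j=b+\zeta$ and $\phi=b+\zeta(1+h)$ with $h\in\ii\lambda Q$. Lemma \ref{lem:rhombus}, with $w=(g_l-b)/\zeta$, bounds the discrepancy there by $\epsilon'F_l$. By Lemma \ref{lem:select},
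\begin{equation}\label{eq:slack}
\big\|y_l-|\phi-g_l|\big\|\le\epsilon'\|\phi-g_l\|,\qquad\|\phi-g_l\|\ge T .
\end{equation}
Moreover $\big\||\phi|-1\big\|\le\epsilon'$ and $\|\phi\|\ge1$ for $\phi\in\A_1$, by $|f_1|=1$ and Lemma \ref{lem:rhombus} with $w=0$.

Let $\chi^0$ be the cutoff attached to $\omega_n$ and put $\phi_\pm=f_n\pm t_n\chi^0\in\A_n$. These functions depend on the procedure only through finitely many orderings and signs. They therefore belong to a finite family fixed in advance. By density, there is $\kappa_0$ such that every member of this family lies within $\mu$ of an element of $\F_{\kappa_0}$. Let $u_\pm$ be such elements for $\phi_\pm$. For an experiment in rounds $1,\dots,n$, \eqref{eq:slack} gives
\[
\big\|y-|u_\pm-g|\big\|\le\epsilon'\|\phi_\pm-g\|+\mu\le\epsilon\|\phi_\pm-g\|-3\mu\le\epsilon\|u_\pm-g\| .
\]
In round $0$ the discrepancy is at most $\epsilon'+2\mu\le\epsilon(1-2\mu)\le\epsilon\|u_\pm-g\|$. Thus $u_\pm$ are compatible with the whole run. Finally, $\|u_\pm\|\le1+\epsilon$ and $\frac12\|u_+-u_-\|\ge T-\mu\ge(1+\epsilon)q$.

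Case (ii): $\epsilon\ge1/2$. Choose $0<\beta<1$ with $T:=\beta^{n+1}>q$, and put $\epsilon'=\beta/(1+\beta)<\epsilon$. For $w\in\mathbb C$, the range of $|x-w|$ over $x\in[-\beta,\beta]$ has length at most
\begin{equation}\label{eq:range}
\min\{\beta+|\Re w|,2\beta\}\le2\epsilon'(1+|\Re w|)\le2\epsilon'\max_\pm|1\pm w| .
\end{equation}
Start with $f_{-1}=0$ and $\omega_{-1}=\Omega$. In round $j=0,\dots,n$, apply Lemma \ref{lem:select} with $\omega=\omega_{j-1}$, $b=0$, $\zeta=\beta^j$. Put
\[
f_j=f_{j-1}+\zeta\sum_{l=1}^p\sigma_l\chi^{i_l},\qquad\omega_j=\omega^{i_0},\qquad I_j=[-\beta^{j+1},\beta^{j+1}].
\]
Then $f_j=0$ on $\omega_j$, and the sets $\A_j=\A(f_j,\omega_j,I_j)$ decrease. Outside $\omega_j$ answer $|f_j-g_l|$. At $\hat x\in\omega_j$ answer the midpoint of $\{|x-g_l(\hat x)|:x\in I_j\}$. By \eqref{eq:range} and Lemma \ref{lem:select}, \eqref{eq:slack} holds on $\A_j$, now also for $j=0$. The functions $\phi_\pm=f_n\pm T\chi^0$ have norm $1$ and belong to a fixed finite family. Approximate them as in Case (i), with $4\mu\le(\epsilon-\epsilon')T$ and $T-\mu\ge(1+\mu)q$.
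\end{proof}

Theorem \ref{thm:lower}, together with Theorem \ref{thm:main} as $\delta\to0$, proves \eqref{eq:summary}. It also gives $\mathcal E_n=1$ for $\epsilon\ge1/2$, since the output $0$ has relative error $1$. For each $n$, the two-point estimate \eqref{eq:twopoint} is asymptotically exact as $\delta,\epsilon\to0$. For the reconstruction error, we do not determine the leading constant within the interval $[1,2/\sqrt3]$.

The next result shows that Theorem \ref{thm:main} needs an a priori bound, and that the order in Theorem \ref{thm:free} is optimal.

\begin{theorem}\label{thm:freelower}
Let $n\ge1$. Every procedure with $n+1$ experiments and continuous references has worst-case relative error at least $\frac29(\epsilon/8)^{\lfloor n/2\rfloor}$ on $\F$.
\end{theorem}

\begin{proof}
Number the experiments $0,\dots,n$ and put $\rho_l=(\epsilon/8)^l$. All balls below are in $C(\Omega)$. We use the following observation: if $\|f-g\|\ge\rho_l/4$, the answer $|f-g|$ is compatible with the whole ball of radius $\rho_{l+1}$ about $f$.

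Scale so that $\|g_0\|\le\epsilon/8$, and answer $y_0=1$. This is compatible with every function within $\rho_1$ of a unimodular function. Given $g_1$, choose a continuous real $\alpha$ on $\Omega$ with $g_1=|g_1|\ee^{\ii\alpha}$ on some cap. Let $\chi$ be a continuous cutoff supported in the cap, with maximum $1$. The unimodular functions $f_\pm=\ee^{\ii\alpha\pm\ii\pi\chi/2}$ satisfy, with $l=0$ and $g=g_1$,
\begin{equation}\label{eq:twins}
|f_+-g|=|f_--g|,\qquad\|f_\pm-g\|\ge\rho_l/4,\qquad\|f_+-f_-\|\ge\rho_l/2 .
\end{equation}
Whenever \eqref{eq:twins} holds for $g=g_{2l+1}$, answer $|f_\pm-g|$. The two balls of radius $\rho_{l+1}$ about $f_\pm$ remain compatible. For the next reference $g'$, some $f\in\{f_+,f_-\}$ has $\|f-g'\|\ge\rho_l/4$. Answer $|f-g'|$, which keeps the ball about $f$ compatible.

Now let $g=g_{2l+3}$ and $\rho=\rho_{l+1}$. Fix $\hat x_0$, and add to $f$ a constant of modulus $\rho/4$ to obtain $\tilde f$ with $|\tilde f-g|(\hat x_0)\ge\rho/4$. Take a cutoff $0\le\chi\le1$ with $\chi(\hat x_0)=1$, supported where $\tilde f\ne g$. Then
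\[
f_\pm=\tilde f\pm\frac{\ii\rho}4\,\chi\,\frac{\tilde f-g}{|\tilde f-g|}
\]
satisfy \eqref{eq:twins} with $l+1$ in place of $l$. The balls of radius $\rho_{l+2}$ about them lie in the preceding ball, so the construction continues.

After experiment $n$, density gives two compatible far fields of norm at most $9/8$ at distance at least $\rho_{\lfloor n/2\rfloor}/2$.
\end{proof}

Finally, consider the data of \cite{ZGSW20} themselves. Apart from one auxiliary small wavenumber, their reference points are $\hat x/2$ and $(1/2-\pi/(2k))\hat x$. In our notation the references are constants,
\begin{equation}\label{eq:their}
g_0=0,\qquad g_1=\|y_0\|\,\ee^{-\ii k/2}\gamma_m/|\gamma_m|,\qquad g_2=\ii g_1 .
\end{equation}

\begin{theorem}\label{thm:same}
For the references \eqref{eq:their}, the smallest worst-case relative error on $\F$ is $C_*\epsilon+O(\epsilon^2)$ as $\epsilon\to0$, where $C_*=2/\sin(\pi/8)=5.226\ldots$
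\end{theorem}

\begin{proof}
Divide all fields by $g_1$ and all data by $|g_1|$. Then $\|u\|=1+O(\epsilon)$. The data give the distances from $w=u(\hat x)$ to $0,1,\ii$, with errors at most $\epsilon,2\epsilon,2\epsilon$ up to $O(\epsilon^2)$. Let $w_0$ be the projection onto the closed unit disc of the estimate of \cite{ZGSW20},
\[
\tfrac12(y_0^2+1-y_1^2)+\tfrac\ii2(y_0^2+1-y_2^2).
\]
Then $w_0=w+O(\epsilon)$. We claim that two of the points $0,1,\ii$, at distances from $w_0$ bounded below by a positive absolute constant, satisfy one of the following:
\begin{itemize}
\item[(a)] they are $1$ and $\ii$, and they subtend at $w_0$ an angle $\varphi\in[\pi/4,3\pi/4]$;
\item[(b)] one of them is $0$, and they subtend an angle with $\sin\varphi\ge3/5$.
\end{itemize}
Near $1$ and near $\ii$, (b) holds by continuity. Elsewhere in the disc, $1$ and $\ii$ subtend at least $\pi/4$ by the inscribed angle theorem. So (a) holds unless $w_0$ is in the lens $|w_0|<1$, $|w_0-1-\ii|<1$. This lens lies in the first quadrant, away from $0$, and inside the circle through $0,1,\ii$. By symmetry assume $\arg w_0\le\pi/4$. Then $|w_0-\ii|\ge1/\sqrt2$, and $0$ and $\ii$ subtend at least $\pi/4$. They subtend at most $3\pi/4$, because the triangle $0,w_0,\ii$ has angle at least $\pi/4$ at $0$. This proves the claim.

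Linearize the two selected distance equations at $w_0$ and solve them. Up to $O(\epsilon^2)$, the error is at most $\epsilon\sqrt{8/(1-|\cos\varphi|)}\le C_*\epsilon$ in case (a), and at most $3\epsilon/\sin\varphi\le5\epsilon$ in case (b).

For the lower bound, take a continuous unimodular $f$ that attains $-1$ and $-\ii$ and equals $-\ee^{\ii\pi/4}$ on a cap. Answer $1$, $|f-1|$ and $|f-\ii|$. Put $\phi_\pm=f\ee^{\pm\ii t\chi}$, where $t>0$ is small and $\chi$ is a cutoff in the cap with maximum $1$. Then $|\phi_\pm|=1$ and $\|\phi_\pm-1\|=\|\phi_\pm-\ii\|=2$. On the cap, the distances to $1$ and $\ii$ are $2\cos(\pi/8\pm t\chi/2)$. They differ from the answers by at most $t\sin(\pi/8)+t^2/4$. This is less than $2\epsilon$ for some $t=C_*\epsilon-O(\epsilon^2)$. Thus \eqref{eq:noise} holds strictly for $\phi_\pm$, and hence for all nearby far fields. Since $\frac12\|\phi_+-\phi_-\|=\sin t$, the lower bound follows.
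\end{proof}

\section{Application to the Fourier method}\label{sec:Fourier}

Suppose that $S$ is independent of $k$ and that a bound $\|S\|_{L^1}\le E$ is known. The first experiment of Algorithm APR only supplies a number $M$ for Lemma \ref{lem:poly}. We may therefore omit it and take $M=|\gamma_m|E$ and $\kappa=1$. The first inequality in \eqref{eq:main} then holds with $n$ data sets per wavenumber.

Put $\Delta=((2+\delta)\epsilon)^n$. Following the Fourier method of \cite{WGZL17}, define
\[
S_N^\epsilon(x)=\sum_{l\in\mathbb Z^m,\ |l|_\infty\le N}\hat s_l^\epsilon\,\ee^{2\pi\ii l\cdot x/a},\qquad
\hat s_l^\epsilon=-\frac{u^\epsilon(\hat x_l,k_l)}{a^m\gamma_m}.
\]
Here $k_l\hat x_l=2\pi l/a$ for $l\ne0$, while $k_0=\Delta/(2R)$ and $\hat x_0$ is arbitrary. The factor $\gamma_m$ is evaluated at $k_l$.

\begin{theorem}
If in addition $S\in H^r(\mathbb R^m)$ for an integer $r\ge1$, then
\[
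\|S_N^\epsilon-S\|_{L^2(D)}\le2\Big(\frac{2N+1}a\Big)^{m/2}\Delta E+C_{a,r}N^{-r}\|S\|_{H^r}.
\]
For $N=\lceil\Delta^{-2/(2r+m)}\rceil$, the error is $O(\epsilon^{2rn/(2r+m)})$.
\end{theorem}

\begin{proof}
By \eqref{eq:far}, exact far fields give the exact Fourier coefficient of $S$ for $l\ne0$. For $l=0$ they give it within $k_0RE/a^m=\Delta E/(2a^m)$. By \eqref{eq:main}, each $\hat s_l^\epsilon$ therefore has error at most $2\Delta E/a^m$. Parseval's identity gives the first term. It also gives the second, which is the truncation error for the periodic extension of $S$.
\end{proof}

The same argument based on \eqref{eq:old} gives $O(\epsilon^{2r/(2r+m)})$. With three data sets per wavenumber, the adapted references triple this exponent.

\end{document}
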